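# A Near-Optimal Test for Joint Distributions under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint distribution discrepancy (JDD) compares two laws on a product of $r$ spaces through products of $r$ kernel witnesses. We determine the smallest JDD that can be detected from $m$ observations when the dependence between the coordinates is unknown. For arbitrary bounded kernels and marginals it is $\sqrt{\kappa/m}$, up to a factor polynomial in $r$ and $\log m$, provided that the kernels are not nearly constant and $m$ is not too small. The number $\kappa$ is given by an explicit formula in the marginals, and a mixture of two product laws is least favourable. For two coordinates, a polynomial-time test attains this rate without knowing the marginals. The usual tensor product kernel test can need polynomially more samples.

## 1 Introduction

A dataset shift can change the way variables depend on each other while leaving each marginal intact. To detect it, one has to compare a training law $p$ and a test law $q$ as joint distributions. Solera and Palazzi [1] proposed a test based on the JDD of Long *et al.* [2], with a universal threshold of order $m^{-1/2}$. They treated the coordinates as independent and left the effect of dependence open.

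Dependence within an observation does not threaten the validity of such a threshold, since McDiarmid's inequality applies to whole observations. It does affect which shifts can be detected. The fluctuations that hide a shift depend on the joint law, and they can be far smaller than $m^{-1/2}$. Our aim is to find the best possible sensitivity under unknown dependence, the dependence that is hardest, and a test that copes with it.

## 2 Preliminaries

Let $r\ge2$. For $j\le r$, let $k_j$ be a measurable kernel on $\mathcal X_j$ with $k_j(x,x)\le1$, separable reproducing kernel Hilbert space $\mathcal H_j$ and feature map $\phi_j$. We write $|\cdot|$ for Hilbert norms, $uv^*$ for rank-one operators, and $pF=\int F\,dp$.

We observe independent i.i.d. samples $Z_1,\dots,Z_m\sim p$ and $Z'_1,\dots,Z'_m\sim q$ on $\prod_j\mathcal X_j$. Throughout, $m\ge10$, $L=\log m$ and $\alpha,\beta\in(0,1/4]$. Constants $c,C$ are absolute, and $C_{\alpha,\beta}$ depends only on $\alpha$ and $\beta$.

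**Definition 1 (JDD [1, 2]).**
$$\mathrm{JDD}(p,q)=\sup_{|f_1|,\dots,|f_r|\le1}(p-q)\big[f_1(x_1)\cdots f_r(x_r)\big].$$

In [1] this supremum is equated with the Hilbert norm of $(p-q)[\phi_1\otimes\phi_2]$, which is the maximum mean discrepancy (MMD) [3] of the product kernel. The two differ. The supremum is an operator norm for $r=2$, as in the constrained covariance of [4], and an injective tensor norm in general.

Fix marginals $P_1,\dots,P_r$, and let $\Pi$ be the set of their couplings. For a law $w$ on $\mathcal X_j$ put
$$\mu_w=w[\phi_j],\qquad C_w=w[\phi_j\phi_j^*],\qquad \mathrm{Cov}_w=C_w-\mu_w\mu_w^*.$$
Thus $\|C_w\|_{\rm HS}^2=\iint k_j^2\,dw\,dw$. We assume $C_{P_j}\ne0$.

**Definition 2 (Dependence index).** For $0<t\le1$, let $\mathcal W_j(t)$ be the set of probability laws $w\le P_j/t$. These are the subpopulations of mass $t$. Put
$$a_j(t)=\sup_{w\in\mathcal W_j(t)}\|C_w\|_{\rm HS},\qquad b_j(t)=\sup_{w\in\mathcal W_j(t)}\|C_w\|_{\rm op},$$
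$$\kappa(t)=t\,\max_{i\ne j}\ a_i(t)\,a_j(t)\prod_{l\ne i,j}b_l(t),\qquad \kappa=\sup_{0<t\le1}\kappa(t),\qquad\bar\kappa=\kappa+\frac1m .$$

Exactly two Hilbert–Schmidt norms appear, whatever $r$ is. Note that $b_j\le a_j\le1$. A constant kernel detects nothing, so the lower bound must also involve a measure of non-degeneracy. We use
$$\nu=\min_j\frac{\|\mathrm{Cov}_{P_j}\|_{\rm HS}}{\|C_{P_j}\|_{\rm HS}}\in[0,1].$$
For example, $\nu\ge1/2$ whenever $\mathbb Ek_j(X,X')\le\frac12(\mathbb Ek_j(X,X')^2)^{1/2}$ for every $j$, with $X,X'$ independent draws from $P_j$.

Covariance-dependent testing rates are known in Hilbert norms [5]. In operator and injective norms they are known in particular models, including random graphs with independent edges [6], counts in the supremum norm [7] (the diagonal case), and spiked tensors in white noise [8]. Recent work on the MMD treats computational cost [9] and dependence between the two samples [10]. We know of no earlier result that gives the rate for product witnesses with general kernels and marginals, even for $r=2$.

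## 3 The test

The marginals determine finite lists $\mathcal G_1,\dots,\mathcal G_J$, with $J=\lceil\log_2m\rceil$, and ridge parameters $\lambda_1,\dots,\lambda_J$. These are constructed in Sec. 6.2. An entry $(i,G)\in\mathcal G_s$ proposes a product $G$ of witnesses for every coordinate except the $i$-th. The missing witness is learned from the data.

Split the pairs $(Z_u,Z_u')$ into three parts of size $n=\lfloor m/3\rfloor$. For each entry put $\xi(z)=G(z)\phi_i(x_i)$ and proceed as follows.

1. Keep one member of each pair in the first part, chosen by a fair coin. Let $\hat\Sigma$ be the average of $\xi\xi^*$ over these points.
2. Let $\hat\delta$ be the average of $\xi(Z_u)-\xi(Z_u')$ over the second part. Put $F(z)=\langle\lambda_s(\hat\Sigma+\lambda_s)^{-1}\hat\delta,\xi(z)\rangle$.
3. On the third part, compute $d_u=F(Z_u)-F(Z'_u)$.

Reject the hypothesis $p=q$ if some entry satisfies
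$$\sum_ud_u>\Big(2\omega_s\sum_ud_u^2\Big)^{1/2},\qquad\omega_s=\log\frac{J\,\#\mathcal G_s}{\alpha}.\tag{1}$$
For a single entry this is a held-out Fisher discriminant witness, as in Kübler *et al.* [11]. The main work is to show that short lists suffice for all couplings at once.

**Theorem 1.** *The test has level $\alpha$ for every $p=q$, whatever the marginals. If the marginals of $p$ and $q$ are at most $2P_1,\dots,2P_r$, it rejects with probability at least $1-\beta$ whenever*
$$\mathrm{JDD}(p,q)\ge C_{\alpha,\beta}\,r^5L^4\sqrt{\bar\kappa/m}.$$

No test does much better, even if $p$ is known and the marginals do not move.

**Theorem 2.** *Suppose that $\nu^2\kappa(t)\ge L^2/m$. There is a law*
$$p=t\bigotimes_jw_j+(1-t)\bigotimes_j\bar w_j\in\Pi$$
*with the following property. Every test that rejects with probability at most $1/4$ under $(p,p)$ rejects with probability at most $1/2$ under $(p,q)$, for some $q\in\Pi$ with*
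$$\mathrm{JDD}(p,q)\ge c\,\nu\sqrt{\kappa(t)/m}.$$

Let $\varepsilon_m^*$ be the infimum of the separations in JDD at which some test has level $\alpha$ and power $1-\beta$ uniformly over $p,q\in\Pi$. When $\nu^2\kappa>L^2/m$, the two theorems give
$$c\,\nu\sqrt{\kappa/m}\ \le\ \varepsilon^*_m\ \le\ C_{\alpha,\beta}\,r^5L^4\sqrt{\kappa/m}.\tag{2}$$

For $r=2$ the lists can be avoided. Write $Z=(X,Y)$ and put
$$D_u=\phi_1(X_u)\phi_2(Y_u)^*-\phi_1(X_u')\phi_2(Y_u')^*.$$
Fix an integer $1\le\ell\le m/2$, and take $2\ell$ disjoint blocks of $n=\lfloor m/2\ell\rfloor$ indices. For each block $b$ let
$$M_b=\frac1n\sum_{u\in b}D_u,\qquad Q_b=\frac1{n^2}\sum_{u\in b}D_u\otimes D_u.$$
Write $\mathrm{cyc}(B)=\operatorname{tr}(B_1B_2^*\cdots B_{2\ell-1}B_{2\ell}^*)$. The *cycle test* rejects when
$$\mathrm{cyc}(M)^2>\mathrm{cyc}(Q)/\alpha .\tag{3}$$
Both sides can be computed from the Gram matrices in $O(m^3)$ operations, by multiplying matrices of order at most $4n$.

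Let $S_p=p[(\phi_1\otimes\phi_1)(\phi_2\otimes\phi_2)^*]$ be the joint embedding of $p$ under the squared kernels. Write $\|\cdot\|_{2\ell}$ for the Schatten norm.

**Theorem 3.** *The cycle test has level $\alpha$ for every $p=q$. For arbitrary $p,q$, it has power at least $1-\beta$ whenever*
$$\mathrm{JDD}(p,q)\ge C_{\alpha,\beta}\,\ell\,\sqrt{\frac{\|S_p\|_{2\ell}+\|S_q\|_{2\ell}}m}.$$
*If $\ell=\lceil L/2\rceil$ and the marginals of $p,q$ are at most $2P_1,2P_2$, the right side is at most $C_{\alpha,\beta}L^{3/2}\sqrt{\bar\kappa/m}$.*

The case $\ell=1$ is a version of the cross-MMD test [12]. Cycles are a known way to estimate Schatten norms [13], and $\|S_p\|_{\rm op}^{1/2}$ is a norm from Pisier's operator Hilbert space [14].

## 4 Examples

**Two coordinates with homogeneous marginals.** Suppose that
$$\sup_x\int k_j(x,x')^2\,dP_j(x')\le A\,a_j(1)^2\qquad(j=1,2).$$
Then $a_j(t)^2\le A\,a_j(1)^2/t$, so $\kappa\le A\,\kappa(1)$. At $t=1$, the law in Theorem 2 is $P_1\otimes P_2$. For bounded $A$ and $1/\nu$, independence is therefore least favourable up to logarithms. In this sense the simplification made in [1] is justified.

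This covers RBF kernels of small bandwidths $\sigma_j$, when the marginal densities on $[0,1]^{d_j}$ are bounded above and below. There $\kappa\asymp(\sigma_1^{d_1}\sigma_2^{d_2})^{1/2}$.

**The product kernel statistic loses a polynomial factor.** Take two uniform marginals on $N$ symbols, with $N$ even and $k_j(x,x')=\mathbf 1\{x=x'\}$. Let $p$ be uniform on $N/2$ diagonal blocks of size $2\times2$. Obtain $q$ by adding a checkerboard of height $\pm\varepsilon/2$ to one block, so that $\mathrm{JDD}(p,q)=\varepsilon$.

Let $m\to\infty$ with $m\varepsilon^2$ fixed. The square of the statistic computed in [1], multiplied by $Nm$, tends to a $\chi^2_{2N-1}$ law with noncentrality $Nm\varepsilon^2$. Even with its exact null quantile, that test needs $m\gtrsim N^{-1/2}\varepsilon^{-2}$.

By Cauchy–Schwarz, every coupling has $\|S_p\|_{\rm op}\le1/N$. Also $\|S_p\|_1\le1$. The cycle test with $\ell=\lceil\log N\rceil$ therefore needs only $m\asymp N^{-1}(\log N)^2\varepsilon^{-2}$.

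Some logarithm in (2) is unavoidable. Choose the perturbed block at random, and take $\varepsilon^2=\log N/(4Nm)$ with $m\ge N\log N$. The $\chi^2$ divergence from the null is at most $(2/N)e^{2Nm\varepsilon^2}=2/\sqrt N$.

**More coordinates.** Take uniform marginals on $N_1\ge\dots\ge N_r\ge2$ symbols, with the same kernels. Then $a_j(t)\le(N_jt)^{-1/2}$, and the choice $t=1/N_2$ shows that $\kappa\asymp(N_1N_2)^{-1/2}$.

For $r=3$ and $N_j=N$, the rate is thus $(Nm)^{-1/2}$. Now restrict to laws with density at most $2$ relative to the product law. For $m\ge N^4$, Bernstein's inequality on a net of $e^{CN}$ witnesses gives the rate $N^{-1}m^{-1/2}$. With three coordinates, dependence can therefore multiply the sample size by $N$.

The outcome depends on the kernels. For linear kernels and uniform marginals on the sphere of $\mathbb R^d$, subgaussian tails give $a_j(t)\le Cd^{-1/2}\log(e/t)$ and $b_j(t)\le Cd^{-1}\log(e/t)$. Hence $\kappa\asymp\kappa(1)=d^{1-r}$ for each fixed $r$, and independence is again least favourable up to logarithms.

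## 5 Limitations and conclusions

Formula (2) reduces testing under unknown dependence to a calculation on each marginal. The hardest dependence ties together one subpopulation from each coordinate and leaves the coordinates independent inside that block.

We have not found the optimal powers of $r$ and $\log m$. The bounds also separate when $\nu$ is small. For $r\ge3$, the test uses the marginals and is not computationally efficient. Optimality refers to the worst coupling, and an individual coupling may be easier. Distinct observations are assumed independent throughout.

## 6 Appendices

### 6.1 Preliminaries to the proofs

Put $\mathcal T=\{2^{-v}:0\le v\le2J\}$ and $t_0=4^{-J}$. Dropping the coordinate index, define the seminorms
$$\|f\|_t=\sup_{w\in\mathcal W(t)}\int|f(x)|\,dw(x).$$
Conditioning $P$ on an event of probability at least $t$ gives a member of $\mathcal W(t)$. Hence each of the following events has $P$-probability at most $t$:
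$$\{|f(x)|>\|f\|_t\},\qquad\{e(x)^2>b(t)\},\qquad\{\langle\phi(x),U\phi(x)\rangle>a(t)\}.\tag{4}$$
Here $|e|\le1$, $U\succeq0$ and $\|U\|_{\rm HS}\le1$.

**Lemma 1.** *Let $u_l\ge0$ be functions on $\mathcal X_l$ with $\prod_lu_l\le B$. Suppose that for all $t\in\mathcal T$ we have $P_l(u_l>c_l(t))\le t$ and $t\prod_lc_l(t)\le M$. Then every law $\pi$ with marginals at most $2P_l$ satisfies*
$$\pi\Big[\prod_lu_l\Big]\le(1+4rJ)M+2rBt_0.$$

*Proof.* A union bound gives $\pi(\prod_l u_l>M/t)\le2rt$ for $t\in\mathcal T$. Integrate this tail. The interval $[0,M]$ contributes at most $M$. Each of the $2J$ intervals $[2^vM,2^{v+1}M]$ contributes at most $2rM$. The rest contributes at most $2rBt_0$. ∎

The next lemma is the key estimate. Its proof uses the pinning argument of Montanari [15] and Raghavendra and Tan [16]. Define
$$K_t=\Big\{\int\sigma(x)\phi(x)\,dw(x):\ w\in\mathcal W(t),\ \sigma:\mathcal X\to\{\pm1\}\text{ measurable}\Big\}.$$
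Then $\|f\|_t=\sup_{\mu\in K_t}\langle f,\mu\rangle$. By Cauchy–Schwarz, $|\mu|^2\le a(t)$ on $K_t$.

**Lemma 2.** *For $0<\delta\le1$, a subset of $K_t$ with pairwise distances at least $\delta\sqrt{a(t)}$ has log-cardinality at most $C\delta^{-4}\log^2(2/t)$.*

*Proof.* Let $\mu_1,\dots,\mu_M$ be such points, represented by pairs $(w_\theta,\sigma_\theta)$. Write $a=a(t)$ and $I_0=\log(2/t)$. Let $\Theta$ be uniform on $\{1,\dots,M\}$. Given $\Theta$, draw $V_0,V_1,\dots$ independently as $(x,\sigma_\Theta(x))$ with $x\sim w_\Theta$.

Each conditional law has density at most $2/t$ relative to $P$ times a fair sign. So the mutual information $I(\Theta;V_0)$ is at most $I_0$. By the chain rule and data processing, for every $N\ge1$,
$$\sum_{u=0}^{N-1}I(V_0;V_{u+1}\mid V_1,\dots,V_u)=I(V_0;V_1,\dots,V_N)\le I_0 .$$
Choose $u<N$ whose term is at most $I_0/N$, and put $Y=(V_1,\dots,V_u)$.

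Let $R$ be the law of $(Y,V_0,V_{u+1})$. Let $R'$ be the law obtained by making the last two variables conditionally independent given $Y$. Then
$$\int(\sqrt{dR}-\sqrt{dR'})^2\le\mathrm{KL}(R\,\|\,R')\le I_0/N.$$
For $\chi((x,\sigma),(x',\sigma'))=\sigma\sigma'k(x,x')$ we have
$$R\chi=\mathbb E|\mu_\Theta|^2,\qquad R'\chi=\mathbb E\big|\mathbb E[\mu_\Theta\mid Y]\big|^2 .$$
Both $w_\Theta$ and its posterior mean belong to the convex set $\mathcal W(t)$. Therefore $R\chi^2\le a^2$ and $R'\chi^2\le a^2$. Cauchy–Schwarz now gives
$$\mathbb E\big|\mu_\Theta-\mathbb E[\mu_\Theta\mid Y]\big|^2=R\chi-R'\chi\le\sqrt{I_0/N}\,\sqrt{2R\chi^2+2R'\chi^2}\le2a\sqrt{I_0/N}.$$

For $N=\lceil256I_0\delta^{-4}\rceil$ the right side is at most $a\delta^2/8$. By Markov's inequality, the point nearest to $\mathbb E[\mu_\Theta\mid Y]$ identifies $\Theta$ with probability at least $1/2$. Conditional independence gives $I(\Theta;Y)\le NI_0$. Fano's inequality then yields $\log M\le2NI_0+2\log2$. ∎

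We also use the dual Sudakov inequality [17; 18, Sec. 3.3] in the following form. Let $\|\cdot\|$ be a seminorm on a Hilbert space. Suppose that $\mathbb E\|\gamma\|\le M$ for the standard Gaussian vector $\gamma$ of every finite-dimensional subspace. Then the unit ball has a partition into at most $\exp(CM^2/u^2)$ sets of $\|\cdot\|$-diameter at most $u$. This follows by applying the finite-dimensional statement to the span of any finite separated set.

**Lemma 3.** *For each $s\ge0$ there is a subset $\mathcal N_s$ of the unit ball, with $\mathcal N_0=\{0\}$ and $\log\#\mathcal N_s\le CL^22^s$, such that every $f$ in the unit ball has an approximant $f_s\in\mathcal N_s$ with*
$$\|f-f_s\|_t^2\le2^{-s/2}a(t)\quad(t\in\mathcal T),\qquad\|f-f_s\|_{t_0}^2\le2^{-s}.$$

*Proof.* The case $s=0$ follows from $\|f\|_t^2\le b(t)\le a(t)\le1$. For $s\ge1$ put $\delta=2^{-s/4}$.

The set $K=\bigcup_{t\in\mathcal T}K_t/\sqrt{a(t)}$ lies in the unit ball. By Lemma 2 it has $2^{-v}$-nets $\mathcal M_v\subset K$ with $\log\#\mathcal M_v\le CL^216^v$. Choose $v_0$ with $\delta/8<2^{-v_0}\le\delta/4$, and put
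$$\|f\|_*=\max_{\mu\in\mathcal M_{v_0}}|\langle f,\mu\rangle|.$$
Chaining through these nets gives
$$\mathbb E\|\gamma\|_*\le C\sum_{v\le v_0}2^{-v}L4^v\le CL/\delta.$$
Dual Sudakov partitions the unit ball into at most $\exp(CL^2\delta^{-4})$ sets of $\|\cdot\|_*$-diameter at most $\delta/2$. For $f,f'$ in the same set,
$$\sup_{\mu\in K}\langle f-f',\mu\rangle\le\delta/2+2\cdot2^{-v_0}\le\delta.$$

For the second requirement, note that $\gamma(x)$ is a centred Gaussian variable of variance at most $1$. Jensen's inequality gives
$$\mathbb Ee^{\|\gamma\|_{t_0}^2/4}\le t_0^{-1}\,\mathbb E\int e^{\gamma(x)^2/4}\,dP(x)\le\sqrt2/t_0.$$
So $\mathbb E\|\gamma\|_{t_0}\le C\sqrt L$. This gives a second partition, into at most $\exp(CL2^s)$ sets of $\|\cdot\|_{t_0}$-diameter at most $2^{-s/2}$. Take one point from each nonempty cell of the common refinement. ∎

### 6.2 Proof of Theorem 1

**The lists.** Let $\mathcal N_{j,s}$ be the nets of Lemma 3 for coordinate $j$. For $1\le s\le J$, the list $\mathcal G_s$ consists of all pairs $(i,G)$ with
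$$G(z)=g(x_j)\,\mathbf 1\{g(x_j)^2\le6\cdot2^{-s}\}\prod_{l\ne i,j}e_l(x_l),\tag{5}$$
where $j\ne i$, $g\in\mathcal N_{j,s}-\mathcal N_{j,s-1}$ and $e_l\in\mathcal N_{l,s}\cup\mathcal N_{l,s-1}$. Thus
$$\omega_s\le C_{\alpha,\beta}\,rL^22^s.\tag{6}$$
Set $\Lambda=C_1rL\bar\kappa$, with $C_1$ a large absolute constant, and $\lambda_s=2^{-s}\Lambda$.

**Level.** Suppose that $p=q$, and condition on the first two parts. For each entry, the $d_u$ are independent and symmetric. Hoeffding's inequality for their signs bounds the probability of (1) by $e^{-\omega_s}$. Summing over all entries gives $\alpha$.

**A useful entry.** Now suppose that $\varepsilon=\mathrm{JDD}(p,q)$ satisfies the bound in the theorem. In particular, $\varepsilon\ge C_{\alpha,\beta}r^5L^4/m$. Choose unit-ball witnesses with $(p-q)\prod_lf_l\ge3\varepsilon/4$, and let $f_{l,s}$ be their approximants.

Call $u\in\mathcal H_l$ *$s$-small* if
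$$|u|\le2,\qquad\|u\|_t^2\le6\cdot2^{-s/2}a_l(t)\quad(t\in\mathcal T),\qquad\|u\|_{t_0}^2\le6\cdot2^{-s}.$$
Both $\rho_l=f_l-f_{l,s}$ and $g_l=f_{l,s}-f_{l,s-1}$ are $s$-small.

Consider the first-order approximations
$$R_s=\prod_lf_{l,s}+\sum_i(f_i-f_{i,s})\prod_{l\ne i}f_{l,s}.$$
Since $r\ge2$, we have $R_0=0$. Moreover,
$$R_s-R_{s-1}=\sum_ig_i\Big(\prod_{l<i}f_{l,s}-\prod_{l<i}f_{l,s-1}\Big)\prod_{l>i}f_{l,s-1}+\sum_i\rho_i\Big(\prod_{l\ne i}f_{l,s}-\prod_{l\ne i}f_{l,s-1}\Big).$$
Telescope each difference of products. This writes $R_s-R_{s-1}$ as a sum of at most $2r^2$ terms of the form
$$\rho(x_i)\,g_j(x_j)\prod_{l\ne i,j}e_l(x_l),\qquad\rho\in\{g_i,\rho_i\},\quad e_l\in\{f_{l,s},f_{l,s-1}\}.\tag{7}$$
Each term has two small factors, and only $\rho$ can lie outside the finite lists.

In the same way, $\prod_lf_l-R_J$ is a sum of at most $r^2$ products. Each contains two factors of the form $f_l-f_{l,J}$, and its other factors are bounded by $1$. By (4),
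$$\Big|(p-q)\Big[\prod_lf_l-R_J\Big]\Big|\le Cr^2(2^{-J}+t_0)\le\varepsilon/4.$$
So for some $s$, one of the terms (7) has $(p-q)$-integral at least $\varepsilon/(4r^2J)$ in absolute value.

Fix this term, and let $(i,G)$ be the corresponding entry (5). Write $h=2^s$ and $\lambda=\lambda_s$, and put
$$\pi=\tfrac12(p+q),\qquad\delta=(p-q)\xi,\qquad\Sigma=\pi[\xi\xi^*],\qquad\eta=\frac{\varepsilon}{8r^2J}.$$
By (4), the indicator in (5) changes the product by at most $8t_0$ in $L^1(p+q)$. Together with the definition of the JDD, this gives
$$|\langle\rho,\delta\rangle|\ge2\eta-16t_0\ge\eta,\qquad|\delta|\le2\varepsilon+8t_0\le3\varepsilon.\tag{8}$$

We next apply Lemma 1 twice, using (4). For the product $\rho^2g_j^2\prod e_l^2$, take $M=36\kappa/h$ and $B=16$. For the product $\langle\phi_i,U\phi_i\rangle g_j^2\prod e_l^2$, with $U=\Sigma/\|\Sigma\|_{\rm HS}$, take $M=6\kappa/\sqrt h$ and $B=4$. Since $t_0\le1/(mh)$, a sufficiently large $C_1$ gives
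$$\langle\rho,\Sigma\rho\rangle\le\lambda,\qquad\|\Sigma\|_{\rm HS}\le\Lambda/\sqrt h,\qquad|\xi|^2\le6/h\le n\lambda.\tag{9}$$

**The learned witness has a large mean.** Put $W=\lambda(\hat\Sigma+\lambda)^{-1}$, so that $0\preceq W\preceq I$, and let $\zeta=\beta/5$.

By Markov's inequality, $\langle\rho,\hat\Sigma\rho\rangle\le\lambda/\zeta$ with probability at least $1-\zeta$. On this event, Cauchy–Schwarz gives
$$\langle\delta,W\delta\rangle\ge\frac{\langle\rho,\delta\rangle^2}{\langle\rho,W^{-1}\rho\rangle}\ge\frac{\zeta\eta^2}5 .$$
The vector $\hat\delta$ is independent of $W$. It has mean $\delta$ and covariance at most $2\Sigma/n$. By (8) and (9),
$$\mathbb E\langle W\delta,\hat\delta-\delta\rangle^2\le18\Lambda\varepsilon^2/n.$$
The assumed lower bound on $\varepsilon$ implies
$$n\eta^4\ge C'\,rL^2\Lambda\varepsilon^2,\tag{10}$$
where $C'$ can be made as large as needed in terms of $\alpha$ and $\beta$. Indeed, (10) only requires $\varepsilon^2\ge CC'r^{10}L^7\bar\kappa/m$. Chebyshev's inequality now shows that, with probability at least $1-2\zeta$,
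$$(p-q)F=\langle W\delta,\hat\delta\rangle\ge\zeta\eta^2/10.\tag{11}$$

**The learned witness has a small second moment.** We use a leave-one-out argument, as in [19]. Let $\xi_1,\dots,\xi_n$ be the vectors that form $\hat\Sigma$, and let $\xi_{n+1}$ be an independent copy. Put
$$A=\lambda+\frac1n\sum_{u\le n+1}\xi_u\xi_u^*,\qquad A_0=\lambda+\hat\Sigma.$$
Then
$$A_0^{-1}\xi_{n+1}=\Big(1+\tfrac1n\langle\xi_{n+1},A_0^{-1}\xi_{n+1}\rangle\Big)A^{-1}\xi_{n+1},$$
and the scalar factor is at most $2$ by (9). By exchangeability,
$$\mathbb E\langle W\delta,\Sigma W\delta\rangle\le\frac{4\lambda^2}{n+1}\,\mathbb E\sum_{u\le n+1}\langle A^{-1}\delta,\xi_u\rangle^2\le4\lambda^2\,\mathbb E\langle\delta,A^{-1}\delta\rangle\le4\lambda|\delta|^2 .$$
The noise in $\hat\delta$ adds at most $\frac2n\mathbb E\operatorname{tr}(W\Sigma W\Sigma)\le\frac2n\|\Sigma\|_{\rm HS}^2$ to $\mathbb E\,\pi F^2$. Since $\varepsilon^2\ge\Lambda/n$, we obtain
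$$\mathbb E\,\pi F^2\le\frac{36\Lambda\varepsilon^2}h+\frac{2\Lambda^2}{nh}\le\frac{38\Lambda\varepsilon^2}h.$$
Let $v$ be the second moment of $d_u$ given the first two parts. With probability at least $1-\zeta$,
$$v\le4\pi F^2\le\frac{152\Lambda\varepsilon^2}{\zeta h}.\tag{12}$$

**Conclusion.** Condition on the first two parts, and suppose that (11) and (12) hold. With probability at least $1-2\zeta$,
$$\sum_ud_u\ge n(p-q)F-\sqrt{nv/\zeta},\qquad\sum_ud_u^2\le nv/\zeta.$$
So (1) holds as soon as
$$n\big((p-q)F\big)^2>(1+\sqrt{2\omega_s})^2\,v/\zeta.$$
The factors $h$ in (6) and (12) cancel, and this inequality follows from (10) and (11). The total failure probability is at most $5\zeta=\beta$. ∎

### 6.3 Proof of Theorem 2

We use the $\chi^2$ method [20]. Relabel the coordinates so that the maximum in $\kappa(t)$ is attained at $\{i,j\}=\{1,2\}$. Choose $w_l\in\mathcal W_l(t)$ for all $l$, and unit vectors $f_l$ for $l\ge3$, such that
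$$t\,\|C_{w_1}\|_{\rm HS}\|C_{w_2}\|_{\rm HS}\,B\ge\kappa(t)/2,\qquad\text{where } B=\prod_{l\ge3}w_l[f_l^2].$$

**Centring.** For either of the first two coordinates, put $w'=(w+P)/2\in\mathcal W(t)$ and $d=\mu_w-\mu_P$. Then
$$\mathrm{Cov}_{w'}=\tfrac12\mathrm{Cov}_w+\tfrac12\mathrm{Cov}_P+\tfrac14dd^*,\qquad C_w\preceq8\,\mathrm{Cov}_{w'}+2\mu_P\mu_P^*.$$
Also $|\mu_P|^2\le\|C_P\|_{\rm HS}\le2\|\mathrm{Cov}_{w'}\|_{\rm HS}/\nu$. Hence
$$\|\mathrm{Cov}_{w'}\|_{\rm HS}\ge\frac{\nu}{12}\|C_w\|_{\rm HS}.$$

Replace $w_1,w_2$ by these laws. For $j=1,2$, keep finitely many eigenpairs $(\lambda_{ji},e_{ji})$ of $\mathrm{Cov}_{w_j}$, so that $A_j^2=\sum_i\lambda_{ji}^2$ is at least $\frac12\|\mathrm{Cov}_{w_j}\|_{\rm HS}^2$. Then
$$\kappa_0:=tA_1A_2B\ge\nu^2\kappa(t)/576,\qquad\kappa_0\le A_j\le1.$$
Define $p$ as in the theorem, with $\bar w_l=(P_l-tw_l)/(1-t)$. If $t=1$, omit the second component.

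**The alternatives.** Take independent fair signs $\sigma_{ji}$ and put
$$u_j^0(x)=\sum_i\sigma_{ji}\langle e_{ji},\phi_j(x)-\mu_{w_j}\rangle\qquad(j=1,2).$$
This function has $w_j$-mean zero and $L^2(w_j)$ norm at most $1$. It also satisfies $|w_j[u_j^0\phi_j]|=A_j$.

Clip $u_j^0$ to $[-R,R]$ with $R=C_0\sqrt L$, and subtract the mean. Call the result $u_j$. It is bounded by $2R$ and has $L^2(w_j)$ norm at most $1$.

For each $x$, the variable $u_j^0(x)$ is subgaussian with variance proxy $4$. So $\mathbb E\|u_j-u_j^0\|_{L^2(w_j)}^2\le Ce^{-R^2/8}$. Since $\kappa_0\ge c/m$, a large absolute $C_0$ makes the event
$$\|u_j-u_j^0\|_{L^2(w_j)}\le\kappa_0/m\tag{13}$$
have probability at least $0.99$. Condition on (13) for $j=1,2$, and set
$$\tau=\min\Big\{\frac1{2\sqrt{m\kappa_0}},\frac1{4R^2}\Big\},\qquad q=p+t\tau\Big(u_1u_2\prod_{l\ge3}f_l\Big)\bigotimes_lw_l.$$

The choice of $\tau$ makes $q$ nonnegative. Both $u_1$ and $u_2$ are centred, so $q\in\Pi$. Use the normalized vectors $w_j[u_j\phi_j]$ as the first two witnesses and the $f_l$ as the others. This gives
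$$\mathrm{JDD}(p,q)\ge t\tau B\,(A_1-\kappa_0/m)(A_2-\kappa_0/m)\ge\tau\kappa_0/4\ge c\,\nu\sqrt{\kappa(t)/m}.$$
The last step uses $\nu^2\kappa(t)\ge L^2/m$.

**Indistinguishability.** The first sample has the same law under both hypotheses. In the second sample, reveal the mixture component of each observation. This can only help the test. The $\chi^2$ divergence of the averaged alternative from the null then satisfies
$$1+\chi^2=\mathbb E\Big(1+t\tau^2B\,\langle u_1,u_1'\rangle_{L^2(w_1)}\langle u_2,u_2'\rangle_{L^2(w_2)}\Big)^m,$$
where primes denote an independent draw.

By (13), replacing each $u_j$ by $u_j^0$ changes the product of inner products by at most $4\kappa_0/m$. Furthermore,
$$\langle u_j^0,u_j^{0\prime}\rangle=A_jY_j,\qquad Y_j=A_j^{-1}\sum_i\lambda_{ji}\sigma_{ji}\sigma'_{ji}.$$
Without the conditioning, $Y_1$ and $Y_2$ are independent and subgaussian with variance proxy $1$. Therefore $\mathbb Ee^{xY_1Y_2}\le(1-x^2)^{-1/2}$ for $|x|<1$. Since $m\tau^2\kappa_0\le1/4$,
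$$1+\chi^2\le0.99^{-4}\,e^{1/m}\,(15/16)^{-1/2}<5/4 .$$
The total variation distance is thus at most $1/4$. The average power over the alternatives is at most $1/2$, so some alternative has power at most $1/2$. ∎

### 6.4 Proof of Theorem 3

Let $B_1,\dots,B_{2\ell}$ be i.i.d. operators with bounded trace norm. Independence and the identity $(\operatorname{tr}A)^2=\operatorname{tr}(A\otimes A)$ give
$$\mathbb E\,\mathrm{cyc}(B)=\|\mathbb EB_1\|_{2\ell}^{2\ell},\qquad\mathbb E\,\mathrm{cyc}(B)^2=\|\mathbb E[B_1\otimes B_1]\|_{2\ell}^{2\ell}.\tag{14}$$

**Level.** Under $p=q$, multiplying the $D_u$ by independent fair signs preserves their joint law and leaves each $Q_b$ unchanged. The average of $\mathrm{cyc}(M)^2$ over these signs is $\mathrm{cyc}(Q)$. Markov's inequality shows that (3) has probability at most $\alpha$.

**Power.** Put $E_p=p[\phi_1\phi_2^*]$ and $\Delta=E_p-E_q$, and write
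$$\varepsilon=\|\Delta\|_{2\ell}\ge\mathrm{JDD}(p,q),\qquad\sigma=\|S_p\|_{2\ell}+\|S_q\|_{2\ell}.$$
Jensen's inequality in (14) gives $\|E_p\|_{2\ell}^2\le\|S_p\|_{2\ell}$, and likewise for $q$. Hence the operator
$$N=\mathbb E[D_1\otimes D_1]=S_p+S_q-E_p\otimes E_q-E_q\otimes E_p$$
satisfies $\|N\|_{2\ell}\le2\sigma$.

We have $\mathbb E[M_b\otimes M_b]=(1-1/n)\Delta\otimes\Delta+N/n$ and $\mathbb EQ_b=N/n$. With $x=2\sigma/(n\varepsilon^2)$, (14) yields
$$\mathbb E\,\mathrm{cyc}(M)=\varepsilon^{2\ell},\qquad\mathbb E\,\mathrm{cyc}(M)^2\le\varepsilon^{4\ell}(1+x)^{2\ell},\qquad\mathbb E\,\mathrm{cyc}(Q)\le\varepsilon^{4\ell}x^{2\ell}.$$
The test rejects if $\mathrm{cyc}(M)\ge\varepsilon^{2\ell}/2$ and $\mathrm{cyc}(Q)<\alpha\varepsilon^{4\ell}/4$. The variable $\mathrm{cyc}(Q)$ is a sum of squares, so Chebyshev's and Markov's inequalities bound the failure probability by
$$4(e^{2\ell x}-1)+4x^{2\ell}/\alpha.$$
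This is at most $\beta$ once $\ell x$ is small enough in terms of $\alpha$ and $\beta$. Since $n\ge m/(4\ell)$, the first claim follows.

**The bound in terms of $\kappa$.** We have
$$\|S_p\|_{\rm op}=\sup_{\|U\|_{\rm HS},\|V\|_{\rm HS}\le1}p\big[\langle\phi_1,U\phi_1\rangle\langle\phi_2,V\phi_2\rangle\big].$$
Replacing $U$ and $V$ by the absolute values of their symmetric parts, we may take them positive. Then (4) and Lemma 1 give $\|S_p\|_{\rm op}\le CL\bar\kappa$. Finally, $\|S_p\|_1\le1$ and $2\ell\ge L$ imply
$$\|S_p\|_{2\ell}\le\|S_p\|_{\rm op}^{1-1/(2\ell)}\le e\,(\|S_p\|_{\rm op}+1/m)\le CL\bar\kappa.$$
The same holds for $q$. ∎
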